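# A layered LQP-SQP alternating direction method for monotone variational inequalities with arbitrarily varying bounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LQP-SQP alternating direction method of Alhomaidan, Bnouhachem and Latif doubles or halves the weight of its multiplier block in order to balance two prediction errors. We ask whether this balancing is compatible with convergence. As it stands, it is not. For every kernel parameter $\mu\in(0,1)$, relaxation factor $\gamma\in[1,2)$ and tolerance $\eta\in(0.8,1)$, we give a strongly convex quadratic program and a start from which neither the iterates nor their averages approach the solution, although the weight takes only two values.

We then add a step that stores part of the iterate when a weight changes and averages it back when the change is undone. For solvable continuous monotone problems, with stepsizes bounded away from zero, the new method converges and has ergodic rate $O(1/t)$ for every sequence of coordinate weights in a compact subinterval of $(0,\infty)$. No bound on the number of changes or on their total variation is needed. For Lipschitz mappings with a local error bound, a variant with resets converges linearly.

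**Keywords:** Variational inequality, logarithmic-quadratic proximal method, square quadratic proximal method, prediction-correction, variable metric, primal-dual balancing.

**MSC:** 90C33, 49J40, 65K15.

## 1. Introduction

Let $A\in\mathbb R^{n\times m}$, $b\in\mathbb R^m$, $f:\mathbb R^n_+\to\mathbb R^n$ and $N=n+m$. For a positive definite matrix $G$ we write $\|v\|_G^2=v^\top Gv$. The variational inequality for $f$ on $\{x\ge0:A^\top x\le b\}$ has the primal-dual form

$$\text{find }u^*\in\Omega\ \text{ such that }\ (u-u^*)^\top F(u^*)\ge0\quad\forall u\in\Omega,\tag{1.1}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)+Ay\\b-A^\top x\end{pmatrix},\qquad\Omega=\mathbb R^N_+.$$

In traffic models with link capacities, $x$ contains the path flows and $y$ the tolls.

He, Xu and Yuan [8] solved (1.1) by a prediction-correction method built on the logarithmic-quadratic proximal (LQP) term of [3]. Alhomaidan, Bnouhachem and Latif [1] use an LQP term for $x$ and a square quadratic proximal (SQP) term with weight $\nu_k$ for $y$. Their $k$-th iteration reduces the distance to every solution in the metric $G(\nu_k)$, where

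$$G(\nu)=(1+\mu)\operatorname{diag}\big(I_n,\tfrac\nu2I_m\big).$$

The weight is then adjusted from the prediction errors $\xi_x^k,\xi_y^k$:

$$\nu_{k+1}=\begin{cases}\nu_k/2,&t_1>4t_2,\\2\nu_k,&t_2>4t_1,\\\nu_k,&\text{otherwise},\end{cases}\qquad t_1=\frac{\|\xi^k_x\|}{\sqrt{1+\mu}},\quad t_2=\frac{\|\xi_y^k\|}{\sqrt{\nu_k}}.\tag{1.2}$$

This adjustment is described in [1] as necessary in practice, but the analysis there treats the metric as constant. Does the method converge with (1.2)? If not, can convergence be restored without limiting how often the weight changes?

The usual theory of variable parameters assumes summable changes, for instance $G_{k+1}\preceq(1+\epsilon_k)G_k$ with $\sum\epsilon_k<\infty$; see [4, 9, 10]. Relocated fixed-point iterations [2] move the iterate when a parameter changes, and treat convergent parameter sequences. The recent paper [12] relaxes summability for ADMM by assuming bounded iterates. Projective methods [5, 7] allow freely varying parameters in the prediction, but make the correction in one fixed metric.

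The idea closest to ours is the stabilization of online mirror descent by Fang, Harvey, Portella and Friedlander [6]. They handle a nondecreasing scalar weight by averaging with the starting point at each increase. Every increase then adds to their bound, so this does not control a weight that oscillates forever.

In this paper we answer both questions.

* The method of [1] can circle forever on a strongly convex quadratic program, with $\nu_k\in\{1,2\}$ and stepsizes in a compact subinterval of $(0,\infty)$ (Theorem 6.1). Thus Theorems 4.3 and 5.3 of [1], which are valid for a constant weight, fail under (1.2). Confining the weight to an interval does not repair them.
* We let each decrease of a weight store the vector that pays for the next increase. If the weights lie in a compact subinterval of $(0,\infty)$ and the stepsizes are bounded away from zero, this gives convergence of the whole sequence and an ergodic $O(1/t)$ rate (Theorems 4.1 and 5.1). Each coordinate may have its own weight, and any rule may choose the weights. An iteration that keeps the weights is not modified.

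We use the following assumptions throughout.

**Assumption A.**

A1. $f$ is continuous and monotone on $\mathbb R^n_+$. Hence $F$ is continuous and monotone on $\Omega$.

A2. The solution set $\Omega^*$ of (1.1) is nonempty.

## 2. Layered LQP-SQP ADM

For $\mu\in(0,1)$ put $a=1+\mu$, $\kappa=(1-\mu)/(1+\mu)$ and

$$\psi_i(s)=\begin{cases}s-1+\mu(1-s^{-1}),&i\le n,\\s-1+2\mu(1-s^{-1/2}),&i>n.\end{cases}$$

Each $\psi_i$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. For $G=\operatorname{diag}(g_i)\succ0$, $u\in\mathbb R^N_{++}$ and $q\in\mathbb R^N$, let $P_G(u,q)$ be the unique $v\in\mathbb R^N_{++}$ with

$$aq_i+g_iu_i\psi_i(v_i/u_i)=0,\qquad i=1,\dots,N.$$

For $G=G(\nu)$ this is the LQP-SQP system (2.9) of [1].

Given positive diagonal matrices $G_k=\operatorname{diag}(g_i^k)$, we set

$$\lambda_k=\min_i\frac{g_i^0}{g_i^k},\qquad\omega_i^k=\frac{\lambda_kg_i^k}{g_i^0}\in(0,1].$$

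The method keeps a step function $z_i^k$ on $(0,1]$ for each coordinate. This function equals $u_i^k$ on $(0,\omega_i^k]$, and its remaining layers hold earlier values.

**Algorithm 2.1** (Layered LQP-SQP method).

*Step 0. Initialization.* Choose $\mu,\eta\in(0,1)$, $\gamma\in[1,2)$, $u^0\in\mathbb R^N_{++}$ and $G_0$. Put $z_i^0\equiv u_i^0$ and $k=0$.

*Step 1. Prediction.* Find $\beta_k>0$, $\tilde u^k$ and $\xi^k$ such that

$$\tilde u^k=P_{G_k}\big(u^k,\beta_kF(\tilde u^k)-\xi^k\big),\qquad\|G_k^{-1}\xi^k\|_{G_k}^2\le\kappa\eta^2\|u^k-\tilde u^k\|_{G_k}^2.\tag{2.1}$$

If $\tilde u^k=u^k$, stop.

*Step 2. Correction.* Compute $v^k=P_{G_k}(u^k,\tau_k\beta_kF(\tilde u^k))$, where

$$\tau_k=\frac{\kappa\gamma\varphi_k}{\|d^k\|^2_{G_k}},\qquad d^k=u^k-\tilde u^k+G_k^{-1}\xi^k,\qquad\varphi_k=\frac1a\|u^k-\tilde u^k\|_{G_k}^2+(u^k-\tilde u^k)^\top\xi^k.$$

*Step 3. Balancing.* Choose any positive diagonal matrix $G_{k+1}$.

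*Step 4. Layering.* For each $i$, obtain $\hat z_i^k$ from $z_i^k$ by overwriting it with $v_i^k$ on $(0,\omega_i^k]$. Put

$$u_i^{k+1}=\frac1{\omega_i^{k+1}}\int_0^{\omega_i^{k+1}}\hat z_i^k.$$

Obtain $z_i^{k+1}$ from $\hat z_i^k$ by overwriting it with $u_i^{k+1}$ on $(0,\omega_i^{k+1}]$. Increase $k$ and return to Step 1.

All iterates are positive. If the method stops, then $\xi^k=0$ and $F(u^k)=0$, so $u^k\in\Omega^*$. We therefore consider only infinite runs.

**Remark 2.2.** By the *original method* we mean Algorithm 2.1 of [1], with the predictor of Remark 2.2 and the step length of Theorem 4.1 there. It takes $G_k=G(\nu_k)$ with the rule (1.2), and replaces Step 4 by $u^{k+1}=v^k$. Its predictor, computed first in $y$ and then in $x$, is

$$\tilde u^k=P_{G_k}\big(u^k,\beta_kF(x^k,\tilde y^k)\big),\qquad\xi^k=\beta_k\begin{pmatrix}f(\tilde x^k)-f(x^k)\\A^\top(x^k-\tilde x^k)\end{pmatrix}.$$

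Let $r=\|G_k^{-1}\xi^k\|_{G_k}/(\sqrt\kappa\,\|u^k-\tilde u^k\|_{G_k})$. While $r>\eta$, the trial stepsize $\beta$ is replaced by $0.8\beta/r$; for $\eta>0.8$ this is always a reduction. The next iteration first tries $0.7\beta_k/r$ if $r\le0.5$, and $\beta_k$ otherwise. We keep $\beta_k$ if $r=0$.

The same predictor and stepsize rule, with $\eta>0.8$, can be used in Step 1. If $f$ is Lipschitz and the weights lie in a compact subinterval of $(0,\infty)$, then $r\le C\beta$. Hence the search terminates and $\beta_k\ge\min\{\beta_0,0.7/C\}$.

**Remark 2.3.** For the rule (1.2), Step 4 amounts to a stack of $|\log_2(\nu_k/\nu_0)|$ vectors. It acts on the $y$-block for weights below $\nu_0$ and on the $x$-block for weights above $\nu_0$.

* If the weight is unchanged, set $u^{k+1}=v^k$.
* If it moves away from $\nu_0$, set $u^{k+1}=v^k$ and push a copy of the block.
* If it moves toward $\nu_0$, pop a vector and replace the block of $v^k$ by the midpoint of the two.

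No additional evaluation of $f$ is required.

We need the following properties of $P_G$. Part (i) is Lemma 2.4 of [1], written for a diagonal metric.

**Lemma 2.4.** *Let $v=P_G(u,q)$.*

*(i) For all $w\in\Omega$,*
$$2(w-v)^\top q\ge\|v-w\|_G^2-\|u-w\|_G^2+\kappa\|u-v\|_G^2.$$

*(ii) We have $v_i-u_i=-\chi_iq_i/g_i$ with $0<\chi_i\le a$. Moreover, $\chi_i\ge1$ if $q_i\le0$, and $\chi_i\ge1/5$ if $v_i\ge u_i/2$. Finally, $\chi_i=1+O(|q_i|/(g_iu_i))$ as this quotient tends to zero.*

*Proof.* Both kernels satisfy $s-1+\mu(1-1/s)\le\psi_i(s)\le a(s-1)$. With $s=v_i/u_i$ this gives

$$\frac a{g_i}(w_i-v_i)q_i=(v_i-w_i)u_i\psi_i(s)\ge(v_i-u_i)(v_i+\mu u_i-aw_i).$$

The right side equals $\frac a2[(v_i-w_i)^2-(u_i-w_i)^2+\kappa(u_i-v_i)^2]$, which proves (i).

For (ii), take $\chi_i=a(s-1)/\psi_i(s)$, with value $1$ at $s=1$. The function $\psi_i$ is smooth and concave, with $\psi_i(1)=0$, $\psi_i'(1)=a$ and $\psi_i'>1$. Also $\psi_i'\le5$ on $[1/2,\infty)$. The assertions follow from the mean value theorem and $|s-1|\le a|q_i|/(g_iu_i)$. □

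## 3. Basic results

We begin with one prediction and one correction. The estimate and its proof are those of [1, Sections 3 and 5], adapted to a diagonal metric.

**Lemma 3.1.** *We have $\kappa\gamma/2\le\tau_k\le\kappa\gamma/(1-\eta)$. With $c_0=\gamma(2-\gamma)\kappa^2(1-\eta^2)/4$, every $w\in\Omega$ satisfies*

$$\|v^k-w\|_{G_k}^2+2\tau_k\beta_k(\tilde u^k-w)^\top F(w)+c_0\|u^k-\tilde u^k\|^2_{G_k}\le\|u^k-w\|^2_{G_k}.\tag{3.1}$$

*Proof.* We omit $k$. Since $2/a=1+\kappa$, condition (2.1) gives

$$2\varphi-\|d\|_G^2=\kappa\|u-\tilde u\|_G^2-\|G^{-1}\xi\|_G^2\ge\kappa(1-\eta^2)\|u-\tilde u\|_G^2.\tag{3.2}$$

Also $\varphi\le(u-\tilde u)^\top Gd$ and $\|d\|_G\ge(1-\eta)\|u-\tilde u\|_G$. These inequalities give the bounds on $\tau$.

Apply Lemma 2.4(i) to the prediction with test point $v$, and to the correction with test point $w$. We obtain

$$\beta(v-\tilde u)^\top F(\tilde u)\ge(v-\tilde u)^\top Gd-\tfrac{1-\kappa}2\|u-\tilde u\|_G^2=(v-u)^\top Gd+\varphi,$$

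$$2\tau\beta(w-v)^\top F(\tilde u)\ge\|v-w\|_G^2-\|u-w\|_G^2+\kappa\|u-v\|_G^2.$$

Add $2\tau$ times the first inequality to the second, and use

$$\kappa\|u-v\|_G^2+2\tau(v-u)^\top Gd\ge-\tau^2\|d\|_G^2/\kappa=-\gamma\tau\varphi.$$

The result is

$$2\tau\beta(w-\tilde u)^\top F(\tilde u)\ge\|v-w\|_G^2-\|u-w\|_G^2+(2-\gamma)\tau\varphi.$$

Monotonicity of $F$, (3.2) and $\tau\ge\kappa\gamma/2$ complete the proof. □

Several results below assume that, for some positive constants,

$$\underline g\le g_i^k\le\bar g\quad\text{and}\quad\beta_k\ge\underline\beta\qquad\text{for all }i,k.\tag{B}$$

Let $e(u)=\min\{u,F(u)\}$, taken componentwise. Its zeros in $\Omega$ are exactly the solutions of (1.1).

**Lemma 3.2.** *Under (B), there is a constant $C$ with $\|e(\tilde u^k)\|\le C\|u^k-\tilde u^k\|$ for all $k$.*

*Proof.* Omit $k$ and put $q=\beta F(\tilde u)-\xi$. If $\tilde u_i\ge u_i/2$, Lemma 2.4(ii) gives $|q_i|\le5\bar g|u_i-\tilde u_i|$. Otherwise $q_i>0$ and $0<\tilde u_i<|u_i-\tilde u_i|$. In both cases

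$$|\min\{\tilde u_i,q_i/\beta\}|\le\max\{1,5\bar g/\underline\beta\}\,|u_i-\tilde u_i|.$$

It remains to note that $\|F(\tilde u)-q/\beta\|=\|\xi\|/\beta\le(\bar g/\underline\beta)\|u-\tilde u\|$. □

Inequalities (3.1) do not telescope, because their metrics differ. The layers provide a single quantity that does. Define

$$\Psi_k(w)=\sum_ig_i^0\int_0^1(z_i^k-w_i)^2,\qquad\delta_k=\sum_ig_i^0\int_0^{\omega_i^{k+1}}(\hat z_i^k-u_i^{k+1})^2.$$

Since $g_i^0\omega_i^k=\lambda_kg_i^k$, we have

$$\Psi_0(w)=\|u^0-w\|^2_{G_0},\qquad\Psi_k(w)\ge\lambda_k\|u^k-w\|_{G_k}^2.\tag{3.3}$$

**Theorem 3.3.** *For every choice of the matrices $G_k$ and every $w\in\Omega$,*

$$\Psi_{k+1}(w)+\delta_k+2\lambda_k\tau_k\beta_k(\tilde u^k-w)^\top F(w)+c_0\lambda_k\|u^k-\tilde u^k\|_{G_k}^2\le\Psi_k(w).\tag{3.4}$$

*Proof.* Replacing $z^k$ by $\hat z^k$ changes the sum defining $\Psi_k(w)$ by

$$\lambda_k\big(\|v^k-w\|_{G_k}^2-\|u^k-w\|_{G_k}^2\big).\tag{3.5}$$

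Since $u_i^{k+1}$ is the mean of $\hat z_i^k$ on $(0,\omega_i^{k+1}]$, replacing $\hat z^k$ by $z^{k+1}$ then lowers the sum by exactly $\delta_k$. Now apply (3.1). □

Theorem 3.3 does not say that an iterate near a solution stays near it, because the stored layers may be far away. The next result supplies this. From any starting index, the running maximum of each $\omega_i^k$ has bounded variation, and older layers enter only when that maximum increases.

**Theorem 3.4.** *For $w\in\Omega^*$ and $t\ge j$,*

$$\lambda_t\|u^t-w\|^2_{G_t}\le\Big(\prod_i\omega_i^j\Big)^{-2}\Big(\lambda_j\|u^j-w\|_{G_j}^2+\sum_{k=j}^{t-1}\delta_k\Big).$$

*Proof.* For $k\ge j$ put

$$\rho_i^k=\max_{j\le l\le k}\omega_i^l,\qquad R_k=\prod_i\rho_i^k,\qquad E_k=\sum_ig_i^0\int_0^{\rho_i^k}(z_i^k-w_i)^2.$$

Replacing $z^k$ by $\hat z^k$ changes $E_k$ by (3.5). This change is nonpositive by (3.1), since $w\in\Omega^*$.

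Fix $i$, and write $\rho=\rho_i^k$ and $\rho'=\rho_i^{k+1}$. If $\rho'=\rho$, the averaging in Step 4 takes place inside $(0,\rho]$ and cannot increase the $i$-th integral.

If $\rho'>\rho$, then $u_i^{k+1}$ is the mean of $\hat z_i^k$ on $(0,\rho']$. Therefore

$$\rho(u_i^{k+1}-w_i)=\int_0^\rho(\hat z_i^k-w_i)+\int_\rho^{\rho'}(\hat z_i^k-u_i^{k+1}).$$

The Cauchy-Schwarz inequality on $(0,\rho']$ yields

$$\int_0^{\rho'}(z_i^{k+1}-w_i)^2=\rho'(u_i^{k+1}-w_i)^2\le\Big(\frac{\rho'}\rho\Big)^2\Big[\int_0^\rho(\hat z_i^k-w_i)^2+\int_\rho^{\rho'}(\hat z_i^k-u_i^{k+1})^2\Big].$$

Each ratio $\rho'/\rho$ is at most $R_{k+1}/R_k$. Summing over $i$ with weights $g_i^0$, we obtain

$$\frac{E_{k+1}}{R_{k+1}^2}\le\frac{E_k+\delta_k}{R_k^2}\le\frac{E_k}{R_k^2}+\frac{\delta_k}{R_j^2}.$$

Sum over $k$, and use $R_t\le1$, $E_j=\lambda_j\|u^j-w\|^2_{G_j}$ and $E_t\ge\lambda_t\|u^t-w\|^2_{G_t}$. □

The proofs of Theorems 3.3 and 3.4 use no property of Steps 1 and 2 other than (3.1).

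## 4. Convergence of the proposed method

**Theorem 4.1.** *Under Assumption A and (B), the sequence $\{u^k\}$ of Algorithm 2.1 converges to a solution of (1.1), whatever rule is used in Step 3.*

*Proof.* By (B), the numbers $\lambda_k$ and $\omega_i^k$ lie in a compact subinterval of $(0,\infty)$. Taking $w\in\Omega^*$ in (3.3) and (3.4), we see that $\{u^k\}$ is bounded and

$$\sum_k\delta_k<\infty,\qquad\sum_k\|u^k-\tilde u^k\|^2<\infty.$$

Let $u^\infty$ be a cluster point. Lemma 3.2 and the continuity of $e$ give $u^\infty\in\Omega^*$. By Theorem 3.4,

$$\sup_{t\ge j}\|u^t-u^\infty\|^2\le C\Big(\|u^j-u^\infty\|^2+\sum_{k\ge j}\delta_k\Big),$$

with $C$ independent of $j$. The right side tends to zero along a subsequence of indices $j$. Hence $u^t\to u^\infty$. □

In particular, the rule (1.2) may act infinitely often, provided that changes leaving a fixed interval $[\nu_{\min},\nu_{\max}]\subset(0,\infty)$ are skipped.

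## 5. Convergence rate

**Theorem 5.1.** *For any positive diagonal matrices $G_k$, put*

$$\Upsilon_t=\sum_{k=0}^t\lambda_k\tau_k\beta_k,\qquad\tilde u_t=\frac1{\Upsilon_t}\sum_{k=0}^t\lambda_k\tau_k\beta_k\tilde u^k.$$

*Then Algorithm 2.1 satisfies*

$$(\tilde u_t-w)^\top F(w)\le\frac{\|w-u^0\|_{G_0}^2}{2\Upsilon_t}\qquad\forall w\in\Omega.$$

*Under (B), $\Upsilon_t\ge\kappa\gamma\underline\beta\,\underline g\,(t+1)/(2\bar g)$.*

*Proof.* Sum (3.4) over $k=0,\dots,t$ and use (3.3). The last assertion follows from $\tau_k\ge\kappa\gamma/2$ and $\lambda_k\ge\underline g/\bar g$. □

For $G_k=G(\nu_k)$ we have $\lambda_k=\min\{1,\nu_0/\nu_k\}$. Thus, for every sequence with $\nu_k\le\nu_0$, we recover the bound of [1, Theorem 5.3] with exactly its constant.

An old layer can bring back an old error. For a linear rate we discard the layers after observed progress. Declare $k=0$ a reset. If $j$ is the latest reset and $\|e(u^k)\|\le\frac12\|e(u^j)\|$, declare $k$ a reset and put $z_i^k\equiv u_i^k$ for all $i$. This changes neither the iterate nor the weights.

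**Theorem 5.2.** *Assume (B), let $f$ be Lipschitz, and suppose that there are $c,\epsilon>0$ with*

$$\operatorname{dist}(u,\Omega^*)\le c\|e(u)\|\qquad\text{whenever }u\in\Omega,\ \|e(u)\|\le\epsilon.\tag{5.1}$$

*Then Algorithm 2.1 with resets converges R-linearly to a solution, whatever rule is used in Step 3.*

*Proof.* Let $j$ be a reset and $j'\le\infty$ the next one. Let $w$ be a solution nearest to $u^j$. Then $\Psi_j(w)=\|u^j-w\|_{G_0}^2$. Moreover $u^j\ne w$, since otherwise (3.4) would force the method to stop.

Lemma 3.2 and Lipschitz continuity give $\|e(u^k)\|\le C\|u^k-\tilde u^k\|$. Applying (3.3) and (3.4) between the two resets, we obtain

$$\sum_{j\le k<j'}\|e(u^k)\|^2\le C'\|u^j-w\|^2,\qquad\sup_{j\le k\le j'}\|u^k-u^j\|\le C'\|u^j-w\|,$$

with $C'$ independent of $j$. Each term of the sum is at least $\frac14\|e(u^j)\|^2>0$, so $j'$ is finite.

The residual at the $l$-th reset is at most $2^{-l}\|e(u^0)\|$. Hence (5.1) applies at all late resets. For these, $j'-j\le4C'c^2$, and the iterates up to $j'$ lie within $O(2^{-l})$ of $u^j$. The sequence is therefore Cauchy with geometrically decreasing tails, and its limit is a zero of $e$. □

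Condition (5.1) holds for every affine $f$ by Robinson's theorem that polyhedral multifunctions are locally upper Lipschitz [11], applied to $e^{-1}$ at $0$.

## 6. A capacity-constrained example

We now show that Step 4 cannot be omitted. For a large number $M$, let $f=\nabla\phi$ on $\mathbb R^4_+$, where

$$\phi(x)=\frac{(x_1-9)^2}{2M}+\frac{M(x_2-1)^2}2-x_1-x_2+\sqrt a\,M^3\Big(\frac{x_1x_3}{\sqrt{20}}+3Mx_2x_4\Big)+\frac{M^8}2(x_3^2+x_4^2).$$

The constraints $A^\top x\le b$ are

$$x_1+x_2\le10,\qquad M^3x_1\le20M^3,\qquad M^4x_2\le20M^4.$$

The Hessian splits into two $2\times2$ blocks with positive diagonals and determinants $M^7-aM^6/20$ and $M^9-9aM^8$. Thus $\phi$ is strongly convex for $M\ge18$. The unique solution of (1.1) is $x^*=(9,1,0,0)$, $y^*=(1,0,0)$, and it is strictly complementary.

**Theorem 6.1.** *Let $\mu\in(0,1)$, $\gamma\in[1,2)$ and $\eta\in(0.8,1)$. For all sufficiently large $M$, there are $\beta_0>0$ and a nonempty open set of starting points from which the original method, with $\nu_0=2$, has the following properties.*

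*(i) The iterates are bounded, $\nu_k\in\{1,2\}$, and $0<\inf\beta_k\le\sup\beta_k<\infty$.*

*(ii) $\|u^k-u^*\|\ge1/2$ for every $k$, and $\inf_k\|u^k-\tilde u^k\|>0$.*

*(iii) For $w=(x^*,0)$, the averages $\bar u_t=\sum_{k\le t}\tau_k\beta_k\tilde u^k/\sum_{k\le t}\tau_k\beta_k$ used in [1] satisfy*
$$\liminf_{t\to\infty}\,(\bar u_t-w)^\top F(w)\ge1/10.$$

This covers the values $\mu=0.01$, $\gamma=1.95$, $\eta=0.95$ used in the experiments of [1]. The unused variables $x_3,x_4$ and the two slack constraints hardly affect the motion, but they dominate the errors in (1.2). They time the changes of weight so as to feed an oscillation between load and toll.

Put

$$X=x_1+x_2-10,\qquad Y=y_1-1,\qquad V=M^2(x_2-1)+MY,\qquad\theta=2/\nu.$$

Call a state $(u,\nu)$ *regular* if $\theta\in\{1,2\}$, the coordinates $x_3,x_4,y_2,y_3$ lie in $(0,M^{-10}]$, and

$$|X|,|Y|,|V|\le3,\qquad X^2+Y^2\ge\tfrac12,\qquad Y^2+V^2\ge\tfrac12.$$

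Below, $O(\cdot)$ and $o(1)$ refer to $M\to\infty$ and are uniform over regular states.

### 6.1. One iteration

**Lemma 6.2.** *There are constants $0<c_1<c_2$ with the following property for large $M$. Suppose that an iteration starts at a regular state with a trial stepsize in $J=[c_1M^{-3},c_2M^{-3}]$. Then the search terminates, and the accepted and next trial stepsizes lie in $J$. We have $\|u-\tilde u\|\ge\beta/5$, and $x_3,x_4,y_2,y_3$ decrease. The number $h=\tau\beta/a$ has exact order $M^{-3}$, and the next iterate satisfies*

$$\begin{aligned}X^+&=X-h\big(Y+O(M^{-1})\big),\\Y^+&=Y+h\theta\chi\tilde X,\qquad\tilde X=X+O(M^{-3}),\\V^+&=(1-Mh)V+M(Y^+-Y)+O(h/M).\end{aligned}\tag{6.1}$$

*Here $\tilde X$ is the value of $X$ at the predictor and $0<\chi\le2$. Also $\chi\ge1$ if $\tilde X\ge0$, and $\chi=1+O(M^{-1})$ if $y_1\ge M^{-2}$. Finally, $\theta^+\in\{1,2\}$, and*

$$\theta:1\to2\iff V^2>7.95\,Y^2+o(1),\qquad\theta:2\to1\iff715\,V^2<Y^2+o(1).\tag{6.2}$$

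*Proof.* Fix any $c_1,c_2$ for the moment, and take $\beta\in J$. If $|X|,|Y|,|V|\le4$ and the four small coordinates are at most $M^{-10}$, then $x_1=9+X+O(M^{-1})$, $x_2=1+O(M^{-1})$, and

$$F_{x_1}=Y+O(M^{-1}),\qquad F_{x_2}=V/M+O(M^{-6}),\qquad F_{y_1}=-X.\tag{6.3}$$

The other four components of $F$ are positive there. So the small coordinates decrease and change by at most $M^{-10}$.

Lemma 2.4(ii) gives $|\tilde y_1-y_1|\le6\beta$, and then

$$\tilde x_1-x_1=-\frac\beta a\big(Y+O(M^{-1})\big),\qquad\tilde x_2-x_2=-\frac\beta{aM}\big(V+O(M^{-2})\big).\tag{6.4}$$

Thus the prediction changes $X,Y$ by $O(M^{-3})$ and $V$ by $O(M^{-2})$.

If $|Y|\ge1/2$, then $|\tilde x_1-x_1|\ge\beta/5$. Otherwise $y_1>1/2$ and $|X|\ge1/2$, so $|\tilde y_1-y_1|\ge\beta/5$. Hence $\beta/5\le\|u-\tilde u\|\le8\beta$.

Put $B=M^3\beta/a$. By (6.4),

$$\xi_x=-\sqrt a\,\beta B\big[(0,0,Y/\sqrt{20},3V)^\top+o(1)\big],\qquad\xi_y=\beta B\big[(0,Y,V)^\top+o(1)\big].\tag{6.5}$$

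Consequently $m_1\le r/(M^3\beta)\le m_2$ for large $M$, where $m_1,m_2>0$ depend only on $\mu$ and not on $c_1,c_2$.

Now choose $c_1=0.7/m_2$ and $c_2=0.8/m_1$. Both $0.7\beta/r$ and $0.8\beta/r$ then lie in $J$. Each rejection multiplies $\beta$ by less than $0.8/\eta<1$, so the search terminates.

Lemma 3.1 gives the order of $h$. Apply (6.3) at $\tilde u$ and Lemma 2.4(ii) to the correction. This gives the formula for $Y^+$ with the stated properties of $\chi$, and

$$x_1^+-x_1=-h\big(Y+O(M^{-1})\big),\qquad x_2^+-x_2=-\frac hM\big(V+O(M^{-2})\big).$$

These identities imply (6.1).

Finally, (6.5) gives $t_1^2/t_2^2=\nu\sigma$ with

$$\sigma=\frac{Y^2/20+9V^2}{Y^2+V^2}+o(1)\in\Big(\frac1{32},16\Big).$$

So $\nu=2$ is never doubled, and is halved exactly when $\sigma>8$. Likewise $\nu=1$ is never halved, and is doubled exactly when $\sigma<1/16$. This is (6.2). □

### 6.2. One revolution

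*Proof of Theorem 6.1.* Call a regular state *initial* if

$$\theta=1,\qquad|X|\le M^{-1},\qquad0<y_1\le M^{-2},\qquad|V|\le M^{-1/2}.$$

The corresponding points $u$ form a set with nonempty interior. Start from one of them with $\beta_0\in J$, and measure time $T$ by adding the numbers $h_k$.

We show that the method returns to an initial state. One iteration changes $(X,Y,V)$ by $o(1)$, and the estimates below satisfy the regularity bounds on $(X,Y,V)$ with a fixed margin. By induction, Lemma 6.2 therefore applies at every iteration.

*Leaving the boundary.* Up to time $5/M$, (6.1) gives $X=O(M^{-1})$, $Y=-1+O(M^{-2})$ and $V=o(1)$. Thus $\theta$ remains $1$, and $X$ increases at rate $1+o(1)$.

Between times $3/M$ and $5/M$ we have $\tilde X\ge1/M$ and $\chi\ge1$. So we reach a state with

$$(X,Y,V)=(0,-1,0)+o(1),\qquad X\ge M^{-1},\qquad y_1\ge M^{-2}.$$

Both $X$ and $y_1$ continue to increase while $Y\le-1/2$.

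*Interior motion.* While $y_1\ge M^{-2}$, the first two lines of (6.1) are an Euler scheme for

$$\dot X=-Y,\qquad\dot Y=\theta X,$$

with steps $O(M^{-3})$ and an error $O(M^{-1})$ in the vector field. By Gronwall's inequality, between switches and over bounded times, the iterates follow the exact solution up to $o(1)$. That solution moves counterclockwise on a level curve of $H=\theta X^2+Y^2$.

Between switches, $D=V-\theta X$ satisfies $D^+=(1-Mh)D+O(h)$. Hence, at time $T$ after the beginning of an arc,

$$D=pD_{\rm start}+O(M^{-1}),\qquad0\le p\le e^{-MT},$$

where $p$ is the product of the factors $1-Mh$ on that arc. On the first arc $D_{\rm start}=o(1)$.

Suppose that a switch from $\theta'$ to $\theta$ occurs with $V=\theta'X+o(1)$. Since $p|X-X_{\rm start}|=O(Te^{-MT})=O(M^{-1})$, on the next arc we have

$$V=\big(p\theta'+(1-p)\theta\big)X+o(1).$$

It follows that

$$|X|-o(1)\le|V|\le2|X|+o(1),\tag{6.6}$$

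and that $V=\theta X+o(1)$ once $T\ge M^{-1/2}$.

No further switch occurs during this short transient. Indeed, (6.2) and (6.6) give $|V|\ge2|Y|$ just after a switch to $2$, and $|V|\le|Y|/20$ just after a switch to $1$. The hypothesis $V=\theta'X+o(1)$ therefore holds at each successive switch.

By (6.2), an arc with $\theta=1$ thus ends within $o(1)$ of its first meeting with $X^2=7.95Y^2$. An arc with $\theta=2$ ends within $o(1)$ of its first meeting with $Y^2=2860X^2$, unless it reaches the boundary first. The arcs cross these lines transversally. Up to $o(1)$, the two kinds of switch multiply $H$ by

$$\Gamma=\frac{2\cdot7.95+1}{7.95+1}=\frac{338}{179}\qquad\text{and}\qquad\Gamma'=\frac{2861}{2862},$$

respectively. This determines the first four rows of Table 1.

Table 1: The limiting revolution. Decimals are rounded.

| Piece | $\theta$ | Curve | Endpoint $(X,Y)$ | $\int X\,dT$ |
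|---|---|---|---|---|
| 1 | 1 | $X^2+Y^2=1$ | $(0.942,-0.334)$ | $0.666$ |
| 2 | 2 | $2X^2+Y^2=\Gamma$ | $(0.026,\ 1.374)$ | $0.854$ |
| 3 | 1 | $X^2+Y^2=\Gamma\Gamma'$ | $(-1.295,\ 0.459)$ | $-0.914$ |
| 4 | 2 | $2X^2+Y^2=\Gamma^2\Gamma'$ | $(-1.132,-1)$ | $-0.730$ |
| 5 | 2, then 1 | $Y=-1$ | $(0,-1)$ | $-0.641$ |

On the four arcs, $|X|,|Y|<1.4$ and $X^2+Y^2>0.9$. Together with (6.6), this verifies regularity.

On the fourth arc $|X|>1.1>|Y|$, so no switch occurs. Its ellipse crosses $Y=-1$ transversally, whereas the iterates have $y_1>0$. The iterates must therefore enter the region $y_1<M^{-2}$ within $o(1)$ of the listed endpoint.

*Motion along the boundary.* While $X\le-1/M$, we have $\tilde X<0$. Thus $y_1$ decreases within $(0,M^{-2})$, and $X$ increases at rate $1+o(1)$. This phase lasts longer than one unit of time.

The total variation of $Y$ during it is at most $M^{-2}$. At time $T$ after entry, the last line of (6.1) therefore gives

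$$|V|\le2.3\,e^{-MT}+2/M.$$

The states remain regular, and by (6.2) we have $\theta=1$ for $T\ge1/2$. The first iterate with $X>-1/M$ is consequently an initial state.

*Conclusion.* All estimates are uniform over initial states, so the revolution repeats indefinitely for one fixed large $M$. Every state is regular. This proves (i). It also proves (ii), because $\|u-u^*\|^2\ge(X^2+Y^2)/2\ge1/4$ and $\|u-\tilde u\|\ge\beta/5$.

For (iii), the integral of $X$ equals $\Delta Y/\theta$ on each arc and $-X_{\rm start}^2/2$ on the last piece. The values are listed in Table 1, and their sum is below $-0.76$. The polar angle increases at rate at least $1$ on the arcs, so the limiting period is below $2\pi+1.14<7.5$.

For large $M$, each revolution therefore has $\sum h_k\tilde X_k<-0.75$ and $\sum h_k<7.5$. Since $\tau_k\beta_k=ah_k$, we obtain $\limsup_tX(\bar u_t)\le-1/10$.

Finally, the first two components of $F(w)$ equal $-1$. Its other components are nonnegative, and the corresponding components of $w$ vanish. Hence $(\bar u_t-w)^\top F(w)\ge-X(\bar u_t)$, which proves (iii). □

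## 7. Conclusions

Balancing the prediction errors can destroy the convergence of the LQP-SQP method, even for a strongly convex quadratic program and a weight with two values. Storing a layer when a normalized weight decreases, and averaging it back when that weight increases, removes the obstruction.

Under (B), the layered method converges with ergodic rate $O(1/t)$ for every rule that selects diagonal weights. With resets it converges linearly for Lipschitz mappings satisfying a local error bound. The example is deliberately badly scaled, and we have not compared the practical speed of the two methods.
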